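\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\Clin}{C_{\mathrm{lin}}}

\title{Local Private Information Retrieval Beyond Two Replicas: The Largest Linear Capacity of Simple Hypergraphs of High Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local private information retrieval (PIR), the desired index is hidden only from the servers that store the desired message. We ask how much is gained by keeping more than two copies of each message. Each message is stored on $\rho\geq3$ servers, each server stores $d$ messages, and, as in a simple graph, two servers share at most one message. For fixed $\rho$ and $d\to\infty$, we show that the largest rate of a linear scheme, over all such storage structures, is
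\[
\frac{1+o(1)}{2}\sqrt{\frac{\rho\,C_{PIR}(\rho-1,\rho)}{d}},
\]
where $C_{PIR}(\rho-1,\rho)$ is the capacity of canonical PIR with $\rho-1$ fully-replicated servers and $\rho$ messages. When $\rho$ is a prime power, an infinite family of Steiner systems attains this rate. In the same limit, non-linear schemes can improve on it by a factor of at most $\sqrt{7/6}<1.081$, and our bound on this factor tends to $1$ as $\rho$ grows. The gain requires triangles in the storage hypergraph. Without them, the capacity is exactly $\max_{t\in[d]}(d/t+t-1)^{-1}\sim 1/(2\sqrt d)$, whatever the number of copies.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ servers without revealing its index to any single server. When every server holds every message, Sun and Jafar \cite{SJ17} showed that the largest number of desired symbols per downloaded symbol is
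\begin{align}\label{eq:SJ}
C_{PIR}(N,K)=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1}.
\end{align}
Partial replication is described by a hypergraph whose vertices are servers and whose edges are messages \cite{RTY,BU19}. Much of the later work concerns simple graphs \cite{SGT23,Kong,Ge}, where a message has two copies and two servers share at most one message.

Meel, Nomeir and Ulukus \cite{local} introduced \emph{local PIR}, in which a server must be unable to distinguish between the messages that it stores, and nothing else is hidden. On edge-transitive graphs of degree $d$, they achieve the rate
\begin{align}\label{eq:base}
R_0(d)=\max_{t\in[d]}\left(\frac dt+t-1\right)^{-1}=\frac{1+o(1)}{2\sqrt d}.
\end{align}
The two servers that store the desired message return sums of $t$ symbols, and each interfering symbol is downloaded from its other copy. They also find the capacity of stars, cycles and paths with an odd number of vertices. The extended version \cite{localfull} adds schemes for general graphs and multigraphs, and the upper bound $\frac12$ for simple graphs of minimum degree at least two. Both papers keep two copies of each message. For more copies, \cite{arbitrary} gives a local PIR scheme for a particular non-uniform hypergraph, the pyramid.

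This leaves open what additional copies are worth under local privacy, and how they should be placed. We study these questions with $\rho\geq3$ copies, keeping the condition that two servers share at most one message. This is the direct extension of simple graphs, and includes the Steiner system placements used in distributed storage \cite{FR}. Some limit on overlaps is needed, since otherwise one can give $\rho$ servers the same $d$ messages and return to \eqref{eq:SJ}. The scheme of \cite{local} extends to our setting, but its rate remains $R_0(d)$.

In this work, we show that $R_0(d)$ is the capacity when the storage has no triangles, and that a well-chosen storage multiplies it by about $\sqrt{\rho-1}$ when $d$ is large. For linear schemes and fixed $\rho$, we find the best factor exactly in the limit $d\to\infty$. It is $\sqrt{\rho\,C_{PIR}(\rho-1,\rho)}$. For arbitrary schemes, we prove that the limiting factor is at most $\sqrt{\rho-1}$, which is less than $8.1\%$ larger for every $\rho\geq3$. We do not close this last gap.

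The canonical capacity appears for the following reason. The user must cancel $\rho$ interference sums, one for each server storing the desired message. Each term of a sum is known to $\rho-1$ other servers. The transpose of a linear solution to this task is a locally decodable code \cite{KT,SJLDC}, in which the $\rho$ sums act as the messages and the $\rho-1$ other servers form a decoding set. Transposition of this kind is familiar from sum-networks \cite{RaiDey}. Our scheme transposes the PIR code of Tian, Sun and Chen \cite{TSC}, and the main work is to build a storage on which this code applies to almost every desired message. Our linear converse combines the recursion of \cite{SJ17,SJLDC} with a Harder--Narasimhan filtration \cite{HN} of each answer. Our general converse uses conditionally independent copies, a technique that goes back to Zhang and Yeung \cite{ZY}; see also \cite{GR}.

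\section{Problem Formulation}
The storage is a hypergraph $G=(V,E)$ with $N=|V|$ servers and $K=|E|$ messages. Message $W_e$ is stored at the servers in the edge $e$. The messages are independent and uniform over $\mathbb F_q^L$, and entropies are in $q$-ary units. The field is arbitrary and fixed, while a scheme may choose $L$. We call $G$ \emph{simple} if two distinct edges share at most one vertex. (Such hypergraphs are also called linear; we reserve that word for schemes.) Let $\mathcal G(\rho,d)$ be the family of finite simple hypergraphs in which every edge has $\rho$ vertices and every vertex lies in $d$ edges. Throughout, $\rho\geq3$, $d\geq1$, $[n]=\{1,\ldots,n\}$, and
\begin{align}\label{eq:kappa}
s=\rho-1,\qquad \kappa=\frac1\rho\sum_{i=0}^{\rho-1}s^{-i}=\frac{1}{\rho\,C_{PIR}(\rho-1,\rho)}.
\end{align}

We use the model of \cite{local}. The desired index $\theta$ is uniform over $E$. When $\theta=e$, server $v$ receives a query $Q_v^{[e]}$. The collection $\mathcal Q$ of all queries, for all $v$ and $e$, is independent of the messages. The answer $A_v^{[e]}$ is a fixed function of $Q_v^{[e]}$ and the messages stored at $v$. Local privacy and decodability require
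\begin{align}
I(\theta;Q_v^{[\theta]}\mid v\in\theta)&=0,\quad v\in V,\label{eq:privacy}\\
H(W_e\mid A_V^{[e]},\mathcal Q)&=0,\quad e\in E.\label{eq:decode}
\end{align}
With $D_e=\sum_vH(A_v^{[e]})$, the rate of a scheme is $R=KL/\sum_eD_e$, and the capacity $C(G)$ is the supremum of the rates. A scheme is \emph{linear} if, for each query, the answer is an $\mathbb F_q$-linear function of the stored messages. The supremum over linear schemes is $\Clin(G)$. The best storage is measured by
\begin{align}
C^*(\rho,d)=\sup_{G\in\mathcal G(\rho,d)}C(G),\qquad \Clin^*(\rho,d)=\sup_{G\in\mathcal G(\rho,d)}\Clin(G).
\end{align}

When $\theta=e$, we call the servers in $e$ \emph{hosts}, and the other servers \emph{helpers}. By \eqref{eq:privacy}, the distribution of $Q_v^{[e]}$ is the same for all $e\ni v$. Hence $a_v=H(A_v^{[e]}|\mathcal Q)$ is also the same for all $e\ni v$. Writing $b_e=\sum_{m\notin e}H(A_m^{[e]}|\mathcal Q)$, every scheme on $G\in\mathcal G(\rho,d)$ satisfies
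\begin{align}\label{eq:total}
\sum_eD_e\geq d\sum_va_v+\sum_eb_e.
\end{align}

\section{Motivating Examples}
Two examples with $\rho=3$ show how a helper can serve several hosts with one symbol.

\begin{example}[Fano plane]\label{ex:fano}
Let $q$ be odd, and let the edges be $123$, $145$, $167$, $246$, $257$, $347$, $356$, so that $d=3$. Each message has $L=3$ symbols, one assigned to each of its servers. A host always returns the sum of the three symbols assigned to it, so privacy holds. Table~\ref{tab:fano} gives the answers for $\theta=123$. There, $W_{123}=(x_1,x_2,x_3)$, and $w_f$ is the symbol of $W_f$ assigned to the host in $f$. The user computes
\begin{align*}
A_4+A_5-A_6-A_7&=2(w_{145}+w_{167}),\\
A_4-A_5+A_6-A_7&=2(w_{246}+w_{257}),\\
A_4-A_5-A_6+A_7&=2(w_{347}+w_{356}),
\end{align*}
and decodes. The other messages are retrieved symmetrically. The rate is $\frac37$, whereas $R_0(3)=\frac25$.

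\begin{table}[htbp]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
host & answer & helper & answer\\ \hline
1 & $x_1+w_{145}+w_{167}$ & 4 & $w_{145}+w_{246}+w_{347}$\\
2 & $x_2+w_{246}+w_{257}$ & 5 & $w_{145}-w_{257}-w_{356}$\\
3 & $x_3+w_{347}+w_{356}$ & 6 & $-w_{167}+w_{246}-w_{356}$\\
 & & 7 & $-w_{167}-w_{257}+w_{347}$\\ \hline
\end{tabular}
\caption{Retrieval of $W_{123}$ on the Fano plane.}
\label{tab:fano}
\end{table}
\end{example}

\begin{example}[Cube]\label{ex:cube}
Suppose that the hosts are $1,2,3$ and that eight helpers form the cube $\{0,1\}^3$. Each side of the cube in direction $v$, together with host $v$, stores a message, and one symbol of this message interferes at host $v$. Every helper $x\neq000$ returns a signed sum of its three interfering symbols. The sign in direction $v$ is $+$ if $x_v=1$, and $-$ otherwise. Adding the answers on the face $x_v=1$ gives the sum of the four symbols in direction $v$, since the others cancel in pairs. Thus, $7$ downloads remove $12$ interfering symbols. The ratio $\frac7{12}$ is the value of $\kappa$ for $\rho=3$.
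\end{example}

\section{Main Results}
We first name two kinds of storage. We then state the results for the best storage, followed by the result for the worst.

\begin{definition}[Steiner systems]
A hypergraph $G\in\mathcal G(\rho,d)$ is a Steiner system if every two vertices lie in exactly one edge. Equivalently, $N$ takes its smallest possible value $sd+1$.
\end{definition}

\begin{definition}[Triangle-free hypergraphs]
A triangle in a simple hypergraph consists of three edges that meet pairwise in three distinct vertices. A hypergraph with no triangle is triangle-free.
\end{definition}
Steiner systems are the counterparts of complete graphs. The axis-parallel lines of $[\rho]^d$ form a triangle-free member of $\mathcal G(\rho,d)$.

\begin{theorem}\label{thm:linear}
Let $\rho\geq3$. Every $G\in\mathcal G(\rho,d)$ satisfies
\begin{align}\label{eq:linconv}
\frac1{\Clin(G)}\geq2\sqrt{\kappa d}-1.
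\end{align}
For fixed $\rho$ and $d\to\infty$, this bound is asymptotically attained:
\begin{align}\label{eq:main}
\Clin^*(\rho,d)=\frac{1+o(1)}{2\sqrt{\kappa d}}=\frac{1+o(1)}2\sqrt{\frac{\rho\,C_{PIR}(\rho-1,\rho)}d}.
\end{align}
If $\rho$ is a prime power, there is a sequence of Steiner systems with $d\to\infty$ whose linear capacities satisfy the same asymptotic formula.
\end{theorem}
The constructions are given in Sections~\ref{sec:code}--\ref{sec:steiner}, and \eqref{eq:linconv} is proved in Section~\ref{sec:linconv}. The next result covers all schemes. Its proof is in Section~\ref{sec:genconv}.

\begin{theorem}\label{thm:general}
Let $\rho\geq3$ and $d\geq\rho-1$. Every $G\in\mathcal G(\rho,d)$ satisfies
\begin{align}
C(G)\leq\frac12\sqrt{\frac{\rho-1}d}\left(1+4\Big(\frac{\rho-1}d\Big)^{1/6}\right).
\end{align}
\end{theorem}

\begin{corollary}
Theorems~\ref{thm:linear} and \ref{thm:general} give the following.
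\begin{enumerate}
\item For every fixed $\rho\geq3$,
\begin{align}\label{eq:gap}
\limsup_{d\to\infty}\frac{C^*(\rho,d)}{\Clin^*(\rho,d)}\leq\sqrt{s\kappa}=\sqrt{\frac{1-s^{-\rho}}{1-s^{-2}}}\leq\sqrt{\frac76},
\end{align}
and $\sqrt{s\kappa}=1+O(\rho^{-2})$. Indeed, $s\kappa=\frac76$ for $\rho=3$, and $s\kappa<\frac98$ for $\rho\geq4$.
\item Along an infinite sequence of Steiner triple systems ($\rho=3$), the linear capacity is $(1+o(1))\sqrt{6/(7N)}$. No Steiner triple systems have asymptotically larger linear capacity, and all have capacity at most $(1+o(1))/\sqrt N$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:free}
Let $\rho\geq3$. Every $G\in\mathcal G(\rho,d)$ satisfies $\Clin(G)\geq R_0(d)$. If $G$ is triangle-free, then
\begin{align}
C(G)=\Clin(G)=R_0(d).
\end{align}
\end{theorem}
The achievability is shown in Section~\ref{sec:base}, and the converse in Section~\ref{sec:freeconv}. Hence, for fixed $\rho$, the ratio between the best and the worst linear capacity in $\mathcal G(\rho,d)$ tends to $1/\sqrt\kappa$.

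\begin{remark}
The storage that we construct for general $\rho$ and all large $d$ has a very large number of servers. The Steiner systems show that, for prime powers $\rho$ and infinitely many $d$, the smallest possible number suffices. We do not determine the capacity of an individual hypergraph with triangles, nor whether the ratio in \eqref{eq:gap} tends to $1$ for fixed $\rho$.
\end{remark}

\section{Achievability Proofs}
In all our schemes, a server receives one fixed query whenever it is a host, so \eqref{eq:privacy} holds. We bound $D_e$ by the number of downloaded symbols. We use two classical results.

\emph{Wilson's theorem} \cite{Wilson}: If a graph has $\ell\geq1$ edges, then, for all sufficiently large $n\equiv1\pmod{2\ell}$, the edges of the complete graph on $n$ vertices can be partitioned into copies of it.

\emph{Pippenger's theorem} (see \cite{PS}): For every $r\geq2$ and $\epsilon>0$, there is $\gamma>0$ with the following property. If every vertex of an $r$-uniform hypergraph lies in exactly $\Delta\geq1$ edges, and every two vertices lie in at most $\gamma\Delta$ edges, then some set of disjoint edges covers all but an $\epsilon$ fraction of the vertices.

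\subsection{Cancelling the Interference}\label{sec:code}
We first extend Example~\ref{ex:cube}. Let $e_0$ be a set of $\rho$ points, and let $\Omega=\{0,\ldots,s-1\}^{e_0}$ be a grid disjoint from it. For $y\in e_0$, a \emph{$y$-line} is a set of $s$ points of $\Omega$ that differ only in coordinate $y$. The \emph{cone} is the simple hypergraph whose edges are $e_0$ and all sets $\{y\}\cup\ell$, where $\ell$ is a $y$-line.

Apply Wilson's theorem to the graph of pairs covered by the edges of the cone, and place a cone on each copy of this graph. This gives a Steiner system $G_0$ that contains the cone. Let $V_0$ be its vertex set. Since each edge covers $\binom\rho2$ pairs, $n_0=|V_0|$ satisfies $n_0\equiv1\pmod\rho$. We fix $G_0$, which depends only on $\rho$.

The cone helps with just one message of $G_0$, and with only part of its interference. We amplify it by mapping to $G_0$ in many independent ways.

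\begin{definition}[Lifts]
A $k$-lift is a simple $\rho$-uniform hypergraph $\Gamma$ with a map $\psi=(\psi_1,\ldots,\psi_k)$ from its vertex set to $V_0^k$, such that all points of $V_0^k$ have equally many preimages, and each $\psi_i$ maps each edge of $\Gamma$ either to a single point or onto an edge of $G_0$.
\end{definition}

Give each message of $\Gamma$ the length $L_0=\rho(s-1)$, and divide $W_f$ into segments $w_{f,v}\in\mathbb F_q^{s-1}$, one for each $v\in f$. As a host, server $v$ returns its \emph{$\Gamma$-sum} $\sum_{f\ni v}w_{f,v}$. To decode $W_e$, the user then needs the interference
\begin{align}\label{eq:interference}
\sum_{f\ni v,\ f\neq e}w_{f,v},\qquad v\in e.
\end{align}

\begin{lemma}\label{lem:lift}
There are numbers $\delta_k\to0$, depending only on $\rho$ and $k$, with the following property. Let $\Gamma$ be a $k$-lift with $n$ vertices, and let $t=n/s$. For each edge $e$, there are linear helper answers that determine \eqref{eq:interference}. Their total length, summed over all $e$, is at most $(\kappa+\delta_k)L_0\,nt^2/\rho$.
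\end{lemma}

\begin{Proof}
Fix $e$. The \emph{type} of a helper $m$ is the least $i$ such that $\psi_i(e)=e_0$ and $\psi_i(m)\in\Omega$. If there is no such $i$, then $m$ is \emph{untyped}. A helper of type $i$ gets the label $(x_v(m))_{v\in e}$, where $x_v(m)$ is the coordinate of $\psi_i(m)$ indexed by $\psi_i(v)$.

Let $f\neq e$ contain the host $v$, and let $\psi_i(e)=e_0$. If $\psi_i(m)\in\Omega$ for one $m\in f$, then $\psi_i(f)$ is the unique edge of $G_0$ through $\psi_i(v)$ and $\psi_i(m)$. Hence $\psi_i(f\setminus\{v\})$ is a $\psi_i(v)$-line. It follows that the $s$ helpers in $f$ are either all untyped or all of one type. In the second case, $x_v$ takes each value once on these helpers, and $x_u$ is constant on them for every other host $u$.

If the helpers in $f$ are untyped, the user downloads the $s-1$ symbols of $w_{f,v}$ directly, at most one from each helper. A helper lies in at most $\rho$ edges that meet $e$, so an untyped helper sends at most $\rho$ symbols.

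For the other edges, write $w_{f,v}=(w_{f,v}(1),\ldots,w_{f,v}(s-1))$, and put $w_{f,v}(0)=-\sum_{j=1}^{s-1}w_{f,v}(j)$. Each typed helper $m$ whose label is not all zero sends the single symbol
\begin{align}
B_m=\sum_{v\in e}\ \sum_{f\supseteq\{v,m\}}w_{f,v}(x_v(m)).
\end{align}
For a host $u$ and $j\in[s-1]$, add the symbols $B_m$ with $x_u(m)=j$. An edge $f\ni u$ with typed helpers contributes $w_{f,u}(j)$ exactly once. An edge through another host $v$ contributes either nothing or $\sum_{j'=0}^{s-1}w_{f,v}(j')=0$. Together with the direct downloads, this gives \eqref{eq:interference}.

It remains to count. For a uniform vertex $m$, the values $\psi_i(m)$ are independent and uniform. Thus, among the helpers of each type, exactly a fraction $s^{-\rho}$ have the zero label. The typed helpers therefore send at most $(1-s^{-\rho})n$ symbols for each $e$, and there are at most $n^2/(\rho s)$ edges.

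Next, consider ordered triples $(u,v,m)$, where $u\neq v$ lie in an edge $e$ and $m$ is untyped for $e$. For such a triple, there is no $i$ for which $\psi_i(u),\psi_i(v)$ are distinct points of $e_0$ and $\psi_i(m)\in\Omega$. So there are at most $(1-\eta)^kn^3$ such triples, where $\eta=\rho s|\Omega|/n_0^3>0$. Each untyped pair $(e,m)$ accounts for $\rho s$ of them. The total download from helpers is at most
\begin{align}
\frac{n^3}{\rho s}\left(1-s^{-\rho}+\rho(1-\eta)^k\right).
\end{align}
Since $\kappa L_0/s=1-s^{-\rho}$ and $2L_0/s\geq\rho$, the lemma holds with $\delta_k=2(1-\eta)^k$.
\end{Proof}

\subsection{Proof of the Lower Bound in \eqref{eq:main}}\label{sec:regular}
Fix $k$. We first construct nearly complete $k$-lifts on $V_0^k\times[M]$, with $\psi$ the projection to $V_0^k$. Call a set of $\rho$ points of $V_0^k$ \emph{admissible} if each coordinate maps it to a point or onto an edge of $G_0$. All pairs in an admissible set have the same Hamming distance. A pair at distance $j\geq1$ lies in exactly $((\rho-2)!)^{j-1}$ admissible sets.

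A \emph{candidate} is a set of $\rho$ points of $V_0^k\times[M]$ that projects onto an admissible set. For each $j\in[k]$, form an auxiliary $\binom\rho2$-uniform hypergraph. Its vertices are the pairs whose projections have distance $j$, and each candidate of that distance gives the edge consisting of its pairs. Every vertex has degree $\Delta=((\rho-2)!)^{j-1}M^{\rho-2}$. Two vertices lie in at most $\Delta/M$ edges, because two distinct pairs involve at least three points.

By Pippenger's theorem, as $M\to\infty$, there are candidates that share no pair and cover a fraction $1-o(1)$ of the pairs with distinct projections. They form a $k$-lift $\Gamma$ on $n=n_0^kM$ vertices. With $t=n/s$, its degrees are at most $t$, and their average is at least $(1-n_0^{-k}-o(1))t$.

Now let $d\to\infty$, choose $M$ so that $t\sim\sqrt{d/\kappa}$, and let $c=\lfloor d/t\rfloor$. Place a copy of $\Gamma$ on every axis-parallel line of $[n]^c$. The result is simple, its degrees are at most $d$, and each vertex lies in $c$ copies of $\Gamma$. As long as some degree is below $d$, take $\rho$ disjoint copies of the current hypergraph, and join the $\rho$ copies of each such vertex by a new edge. This preserves simplicity and ends with some $G\in\mathcal G(\rho,d)$. The new edges are a fraction $\epsilon\leq n_0^{-k}+o(1)$ of its $K=Nd/\rho$ edges.

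Take $L=L_0$. A host returns its $c$ $\Gamma$-sums. It also divides its new edges into as few groups of size at most $\lceil t\rceil$ as possible, and returns the sum of its segments in each group. The average number of sums per server is at most $(1+\epsilon)d/t+1$. Each sum has $L/\rho$ symbols and is downloaded for $d$ values of $\theta$.

By Lemma~\ref{lem:lift}, the $Nc/n$ copies of $\Gamma$ need at most $(\kappa+\delta_k)tKL$ helper symbols in total. For a new edge, the user downloads the interfering segments directly, which takes at most $tL$ symbols. Therefore,
\begin{align}
\frac1R\leq(1+\epsilon)\frac dt+1+(\kappa+\delta_k+\epsilon)t.
\end{align}
Letting $d\to\infty$ and then $k\to\infty$ gives $\liminf_{d\to\infty}2\sqrt{\kappa d}\,\Clin^*(\rho,d)\geq1$.

\subsection{Steiner Systems}\label{sec:steiner}
Let $\rho$ be a prime power. We use the standard product of Steiner systems (see \cite{GW}). Identify each edge of $G_0$ with $\mathbb F_\rho$. Call a map $\mathbb F_\rho\to V_0$ \emph{affine} if it is constant or an affine bijection onto an edge. Let $G$ have the vertex set $V_0^k\times\mathbb F_\rho^r$. Its edges are the images of the non-constant maps from $\mathbb F_\rho$ whose coordinates are all affine. Exactly one such map sends $0$ and $1$ to two given distinct vertices, and affine changes of parameter preserve images. Hence $G$ is a Steiner system, with $d=(n_0^k\rho^r-1)/s$.

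For each affine subspace $\Phi\subseteq\mathbb F_\rho^r$ of dimension $j\geq1$, the edges inside $V_0^k\times\Phi$ form a $k$-lift with $t=n_0^k\rho^j/s$. Suppose that each point of $\mathbb F_\rho^r$ lies in $c_0$ such subspaces, and each line in $c_1$. Then $c_0/c_1=(\rho^r-1)/(\rho^j-1)$. Every server lies in $c_0$ of the lifts, and every edge in at least $c_1$.

Take $L=c_1L_0$, and assign the $c_1$ parts of each message to distinct lifts containing its edge. In any further lift, its part is taken to be zero. A host returns its sums for all $c_0$ lifts, and Lemma~\ref{lem:lift} is applied in each lift. This gives
\begin{align}\label{eq:steiner}
\frac1R\leq\frac{c_0}{c_1}\left(1+(\kappa+\delta_k)\frac{t^2}d\right).
\end{align}
Put $r=2j+r_0$, and let $j\to\infty$ with $k$ and $r_0$ fixed. Then $c_0/c_1\sim d/t$ and $t^2/d\to n_0^k\rho^{-r_0}/s$. Since $n_0\equiv1\pmod\rho$, the number $\log_\rho n_0$ is irrational. Thus, there are arbitrarily large $k$, and integers $r_0\geq0$, for which this limit is arbitrarily close to $1/\kappa$. Along a diagonal sequence, \eqref{eq:steiner} gives $1/R\leq(2+o(1))\sqrt{\kappa d}$, which matches \eqref{eq:linconv}.

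\subsection{Achievability in Theorem~\ref{thm:free}}\label{sec:base}
This is a variant of the $t$-sum scheme of \cite{local}. Fix $t\in[d]$, let $L=\rho t$, and assign $t$ symbols of each message to each of its servers. Each server arranges its $d$ messages in a cycle. As a host, it returns one sum for each of the $d$ windows of $t$ consecutive messages, using every assigned symbol once. Each desired symbol is added to $t-1$ interfering symbols. Since $G$ is simple, these are stored at helpers, and the user downloads them directly. The download is $\rho d+(t-1)L=(d/t+t-1)L$.

\section{Converse Proofs}
\subsection{Proof of \eqref{eq:linconv}}\label{sec:linconv}
For subspaces $U$ and $S$, write $\dim(U|S)=\dim(U+S)-\dim S$. The next lemma sorts the dimensions of an answer by how heavily the messages share them. Lightly shared dimensions make the answer long, and heavily shared dimensions carry much interference. The proof is in Appendix~\ref{app:filtration}.

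\begin{lemma}\label{lem:filtration}
Let the finite vector space $\mathcal A$ be the sum of finitely many subspaces $R_f$. There are subspaces $F(\mu)\subseteq\mathcal A$, $\mu>0$, forming a non-increasing, left-continuous step function that is eventually zero, such that
\begin{align}\label{eq:load}
\dim\mathcal A=\sum_f\int_0^\infty\dim(R_f|F(\mu))\,\frac{d\mu}{\mu^2},
\end{align}
and, for every linear map $\pi$ on $\mathcal A$ and every $\mu_0>0$,
\begin{align}\label{eq:slope}
\sum_f\dim\pi(R_f\cap F(\mu_0))\geq\mu_0\dim\pi F(\mu_0)+\int_{\mu_0}^\infty\dim\pi F(\mu)\,d\mu.
\end{align}
\end{lemma}

Consider a linear scheme. For each query to server $v$, let $\mathcal A_v$ be the range of the answer, and let $R_{v,f}$ be its range when all messages other than $W_f$ are zero. Choose $F_v(\mu)$ by Lemma~\ref{lem:filtration}, as a function of this query alone. Let $c_{v,f}$ be the term of $f$ in \eqref{eq:load}. Then $a_v=\sum_{f\ni v}\mathbb E[c_{v,f}]$, and by privacy we may evaluate $\mathbb E[c_{v,f}]$ under $\theta=f$. In view of \eqref{eq:total}, it suffices to show that, for every $\theta=e$ and every realization of the queries,
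\begin{align}\label{eq:peredge}
d\sum_{v\in e}c_{v,e}+b\geq(2\sqrt{\kappa d}-1)L,\qquad\text{where }b=\sum_{m\notin e}\dim\mathcal A_m.
\end{align}

Fix $e$ and the queries. By linearity and \eqref{eq:decode}, there are linear maps $\pi_v:\mathcal A_v\to\mathbb F_q^L$ with $W_e=\sum_{v\in V}\pi_vA_v^{[e]}$. Put $Y_m=\pi_m\mathcal A_m$ for each helper $m$. Comparing the coefficients of $W_e$, and of $W_f$ for $f\neq e$ through a host $v$, gives
\begin{align}\label{eq:coeff}
\sum_{v\in e}\pi_vR_{v,e}=\mathbb F_q^L,\qquad \pi_vR_{v,f}\subseteq Y_f:=\sum_{m\in f\setminus\{v\}}Y_m.
\end{align}
Let $\lambda=\sqrt{d/\kappa}$. For $z\geq\frac12$, define
\begin{align}
U_v(z)=\pi_vF_v(\lambda z),\qquad U_v=U_v(\tfrac12),\qquad h(z)=\dim\sum_{v\in e}U_v(z).
\end{align}
The first identity in \eqref{eq:coeff} yields $\sum_{v\in e}\dim(R_{v,e}|F_v(\lambda z))\geq L-h(z)$. Since $d/\lambda=\kappa\lambda=\sqrt{\kappa d}$,
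\begin{align}
d\sum_{v\in e}c_{v,e}\geq\kappa\lambda\int_{1/2}^\infty\frac{L-h(z)}{z^2}\,dz=2\sqrt{\kappa d}\,L-\kappa\lambda\int_{1/2}^\infty\frac{h(z)}{z^2}\,dz.
\end{align}
Hence, \eqref{eq:peredge} will follow from
\begin{align}\label{eq:target}
\frac{b+L}\lambda\geq\kappa\int_{1/2}^\infty\frac{h(z)}{z^2}\,dz.
\end{align}

\emph{Step 1: A recursion over the hosts.} For a subspace $S\subseteq\mathbb F_q^L$, let $y(S)=\sum_{m\notin e}\dim(Y_m|S)$, so that $y(0)\leq b$. Fix a host $v$. For $f\ni v$, let $T_f=\pi_v(R_{v,f}\cap F_v(\lambda/2))\subseteq U_v$. If $f\neq e$, then $T_f\subseteq Y_f$, and
\begin{align}
\sum_{m\in f\setminus\{v\}}\dim(Y_m|S)&\geq\dim(Y_f|S)\geq\dim(T_f|S)+\dim(Y_f|S+U_v)\notag\\
&\geq\dim(T_f|S)+\frac1s\sum_{m\in f\setminus\{v\}}\dim(Y_m|S+U_v).
\end{align}
The sets $f\setminus\{v\}$ are disjoint. For a helper in none of them, we use $\dim(Y_m|S)\geq\frac1s\dim(Y_m|S+U_v)$. Sum these bounds, and apply \eqref{eq:slope} to $\pi_v$ followed by the quotient by $S$. The omitted term $f=e$ is at most $\dim(U_v|S)$, so
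\begin{align}\label{eq:recursion}
y(S)\geq\Big(\frac\lambda2-1\Big)\dim(U_v|S)+\lambda\int_{1/2}^\infty\dim(U_v(z)|S)\,dz+\frac1s\,y(S+U_v).
\end{align}

Order the hosts uniformly at random as $v_1,\ldots,v_\rho$. Let $S_i=U_{v_1}+\cdots+U_{v_i}$, with $S_0=0$, and put $g_i(z)=\mathbb E\dim(U_{v_{i+1}}(z)|S_i)$. Iterating \eqref{eq:recursion}, and using $\sum_i\dim(U_{v_{i+1}}|S_i)\leq L$, gives
\begin{align}\label{eq:iterated}
\frac{b+L}\lambda\geq\sum_{i=0}^{\rho-1}s^{-i}\left(\frac12g_i(\tfrac12)+\int_{1/2}^\infty g_i(z)\,dz\right).
\end{align}

\emph{Step 2: Overlaps between the hosts.} Unlike the messages of canonical PIR, the spaces $U_v$ need not be independent. We measure their overlap by
\begin{align}
\epsilon_i=\mathbb E\dim S_i-\frac i\rho h(\tfrac12),\qquad 0\leq i\leq\rho.
\end{align}
By symmetry and submodularity of dimension, $g_i(\frac12)=h(\frac12)/\rho+\epsilon_{i+1}-\epsilon_i$ is non-increasing in $i$. Thus, $\epsilon_i$ is concave in $i$. It is non-negative, because $\epsilon_0=\epsilon_\rho=0$. Summation by parts gives
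\begin{align}\label{eq:gain}
\sum_{i=0}^{\rho-1}s^{-i}g_i(\tfrac12)=\kappa h(\tfrac12)+(s-1)\sum_{i=1}^{\rho-1}s^{-i}\epsilon_i.
\end{align}
We also claim that
\begin{align}\label{eq:loss}
g_i(z)\geq\frac{h(z)}\rho-\frac{\epsilon_i}{\rho-i},\qquad z\geq\tfrac12,\quad0\leq i<\rho.
\end{align}
To see this, choose a basis of $\sum_vU_v(z)$ from the spaces $U_v(z)$. Extend it to a basis of $\sum_vU_v$ by vectors from the spaces $U_v$. Assign each vector to the host from whose space it was taken. Now take all vectors assigned to $v_1,\ldots,v_i$, and those vectors of the first basis that are assigned to the other hosts. They are independent and lie in $S_i+\sum_{j>i}U_{v_j}(z)$. Taking expectations,
\begin{align}
\frac i\rho h(\tfrac12)+\frac{\rho-i}\rho h(z)\leq\mathbb E\dim S_i+(\rho-i)g_i(z),
\end{align}
which is \eqref{eq:loss}.

\emph{Step 3: Combining the bounds.} Substitute \eqref{eq:gain} in \eqref{eq:iterated}. For $z\leq\frac76$, use \eqref{eq:loss} for every $i$. For $z>\frac76$, use it for $i=0$ and drop the other terms. We obtain
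\begin{align}\label{eq:combined}
\frac{b+L}\lambda\geq{}&\frac\kappa2h(\tfrac12)+\kappa\int_{1/2}^{7/6}h(z)\,dz+\frac1\rho\int_{7/6}^\infty h(z)\,dz+\sum_{i=1}^{\rho-1}s^{-i}\epsilon_i\left(\frac{s-1}2-\frac2{3(\rho-i)}\right).
\end{align}
For $\rho\geq4$, each term of the last sum is non-negative. For $\rho=3$, the sum equals $(2\epsilon_1-\epsilon_2)/24$, which is non-negative by concavity. We therefore drop it.

The function $h$ is a non-negative combination of indicators of intervals $[\frac12,x]$ with $x\geq\frac12$. It remains to compare \eqref{eq:combined} with \eqref{eq:target} for one such indicator, for which the right side of \eqref{eq:target} is $\kappa(2-1/x)$. If $x\leq\frac76$, the first three terms of \eqref{eq:combined} add up to $\kappa x\geq\kappa(2-1/x)$. If $x>\frac76$, we use $\rho\kappa\leq\frac74$, which holds for all $\rho\geq3$. The three terms then add up to at least
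\begin{align}
\kappa\left(\frac76+\frac47\Big(x-\frac76\Big)\right)=\kappa\left(\frac12+\frac{4x}7\right)\geq\kappa\left(2-\frac1x\right),
\end{align}
where the inequality holds because $4x/7+1/x\geq4/\sqrt7>\frac32$. This proves \eqref{eq:target}, and completes the proof of Theorem~\ref{thm:linear}.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:genconv}
For non-linear schemes, the following lemma replaces the filtration. A \emph{system} is an ordered list $X_1,\ldots,X_n$ of independent finite random variables, called inputs, together with a function $A$ of them. We write $X_{<k}=(X_1,\ldots,X_{k-1})$, and similarly for other ranges. The proof is in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
One can assign to every system numbers $\beta_k^j\geq0$, for $k\in[n]$ and integers $j\geq1$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_k\beta_k^j\leq jH(A)$.
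\item[(b)] If $B_\ell$ is a function of $X_\ell$ for each $\ell>k$, then, for every $J\geq1$,
\begin{align}
J\,I(X_k;A,X_{<k},B_{>k})\leq\sum_{j=1}^J\beta_k^j+\sum_{\ell>k}H(B_\ell).
\end{align}
\item[(c)] Inserting constant inputs does not change the numbers of the other inputs.
\item[(d)] Suppose that finitely many systems of length $n$, indexed by $v$, have the same $k$th input, and that this input and all their other inputs are mutually independent. Form the joint system with inputs $X_k$ and $X_\ell=(X_{v,\ell})_v$ for $\ell\neq k$, and with function $(A_v)_v$. Its numbers satisfy $\beta_k^j\leq\sum_v\beta_{v,k}^j$.
\end{enumerate}
\end{lemma}

A helper's answer may involve several interfering messages, whereas (b) needs functions of single inputs. We therefore reveal most messages, so that few helpers depend on more than one of the remaining inputs. Fix $p\in(0,1]$, and let $u=1-(1-p)^s$.

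\emph{Step 1: One server.} Draw the query of server $v$ from its distribution as a host. Give each edge $f\ni v$ an independent label $\tau_f$, distributed as the minimum of $s$ independent uniform variables on $[0,1]$. Call $f$ \emph{hidden} if $\tau_f\leq p$, which has probability $u$. Draw and fix the values of the messages that are not hidden. The hidden messages, in decreasing order of their labels, and the answer of $v$ form a system.

Let $\bar\beta_{v,e}^j$ be the expected value of the $j$th number of $W_e$ in this system, given that $e$ is hidden. By (a), and since conditioning does not increase entropy,
\begin{align}\label{eq:server}
u\sum_{e\ni v}\bar\beta_{v,e}^j\leq ja_v.
\end{align}

\emph{Step 2: One desired message.} Let $\theta=e$. Give the helpers independent uniform labels $\tau_m\in[0,1]$. For each $f\neq e$ that meets $e$, put $\tau_f=\min_{m\in f\setminus e}\tau_m$, and call the minimizing helper the \emph{owner} of $f$. Again, $f$ is hidden if $\tau_f\leq p$. Draw $\tau_e$ independently, as a minimum of $s$ uniform variables conditioned to be at most $p$. All labels are independent of the queries and messages.

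For a host $v$, the sets $f\setminus\{v\}$, $f\ni v$, are disjoint. Together with privacy, this shows that the query and labels at $v$ have the distribution of Step~1, conditioned on $e$ being hidden.

Fix the labels, the queries, and all messages except $W_e$ and the hidden messages that meet $e$. Form a system with function $A=(A_v^{[e]})_{v\in e}$. Its inputs are $W_e$ and, for each helper $m$ with $\tau_m\leq p$, the tuple of messages owned by $m$. Order them by decreasing label, and let $k$ be the position of $W_e$. A helper owns at most one message through each host. After constant inputs are inserted, this is therefore the joint system of the hosts. By (c) and (d),
\begin{align}\label{eq:glue}
\mathbb E[\beta_k^j]\leq\sum_{v\in e}\bar\beta_{v,e}^j.
\end{align}

For a helper $m$, let $\mathcal N(m)$ be the set of helpers lying on the edges that contain $m$ and meet $e$. Then $|\mathcal N(m)|\leq1+\rho(s-1)=s^2$, and the answer of $m$ depends only on the inputs belonging to helpers in $\mathcal N(m)$. Call $m$ \emph{bad} if at least two members of $\mathcal N(m)$ have labels at most $p$. This has probability at most $s^4p^2/2$.

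The answer of any other helper is constant or is a function of one input. For $\ell>k$, let $B_\ell$ collect the non-constant answers of these helpers that are functions of the $\ell$th input. By \eqref{eq:decode}, given the fixed data,
\begin{align}\label{eq:bad}
L\leq I(W_e;A,X_{<k},B_{>k})+\sum_{m\text{ bad}}H(A_m^{[e]}).
\end{align}
Helper $m$ contributes to $B_{>k}$ only if some member of $\mathcal N(m)$ has a label below $\tau_e$. The density of $\tau_e$ is non-increasing on $[0,p]$, so this has probability at most $s^2\mathbb E[\tau_e]\leq s^2p/2$.

For any fixed labels, the entropy of the answer of $m$, averaged over the queries and the fixed messages, is at most $H(A_m^{[e]}|\mathcal Q)$. Combining (b), \eqref{eq:glue} and \eqref{eq:bad}, and averaging, gives
\begin{align}\label{eq:edge}
JL\leq\sum_{j=1}^J\sum_{v\in e}\bar\beta_{v,e}^j+\frac{s^2p}2\,(1+Js^2p)\,b_e.
\end{align}

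\emph{Step 3: Choosing the parameters.} Sum \eqref{eq:edge} over $e$, apply \eqref{eq:server}, and divide by $J$:
\begin{align}\label{eq:sum}
KL\leq\frac{J+1}{2ud}\cdot d\sum_va_v+\frac{s^2p}{2J}(1+Js^2p)\sum_eb_e.
\end{align}
Let $\delta=(s/d)^{1/6}\leq1$, $J=\lceil1/\delta\rceil\leq2/\delta$, and $p=J\delta^3/s^2$. Then $sp\leq\delta^2$, so $p\leq1$. The second coefficient in \eqref{eq:sum} is $\frac{\delta^3}2(1+J^2\delta^3)\leq\frac{\delta^3}2(1+4\delta)$. Since $u\geq sp/(1+sp)$ and $spd=J/\delta^3$, the first coefficient is at most
\begin{align}
\frac{\delta^3}2\Big(1+\frac1J\Big)(1+sp)\leq\frac{\delta^3}2(1+\delta)(1+\delta^2)\leq\frac{\delta^3}2(1+4\delta).
\end{align}
By \eqref{eq:total}, $KL\leq\frac{\delta^3}2(1+4\delta)\sum_eD_e$, which proves Theorem~\ref{thm:general}.

\subsection{Converse in Theorem~\ref{thm:free}}\label{sec:freeconv}
Repeat Steps~1 and 2 of Section~\ref{sec:genconv} with $p=u=1$. As $G$ is simple and triangle-free, a helper stores at most one message that meets $e$. Its answer thus depends on at most one input, and no helper has to be set aside as bad. That input follows $W_e$ with probability $\frac12$. Hence, \eqref{eq:edge} holds with $b_e/2$ as its last term, and summing over $e$ gives
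\begin{align}\label{eq:freeJ}
J(J+1)\sum_va_v+\sum_eb_e\geq2JKL,\qquad J=0,1,2,\ldots
\end{align}
Choose $t\in[d]$ with $t(t-1)\leq d\leq t(t+1)$, and put $\alpha=(d-t(t-1))/(2t)\in[0,1]$. Adding \eqref{eq:freeJ} for $J=t$ and $J=t-1$, with weights $\alpha$ and $1-\alpha$, gives
\begin{align}
d\sum_va_v+\sum_eb_e\geq2(t-1+\alpha)KL=\Big(\frac dt+t-1\Big)KL.
\end{align}
By \eqref{eq:total}, $C(G)\leq R_0(d)$, completing the proof.

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, no. 6, pp. 965--981, 1998.
\bibitem{SJ17} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, pp. 4075--4088, 2017.
\bibitem{RTY} N. Raviv, I. Tamo, and E. Yaakobi, ``Private information retrieval in graph-based replication systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 6, pp. 3590--3602, 2020.
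\bibitem{BU19} K. Banawan and S. Ulukus, ``Private information retrieval from non-replicated databases,'' in \emph{IEEE ISIT}, 2019.
\bibitem{SGT23} B. Sadeh, Y. Gu, and I. Tamo, ``Bounds on the capacity of private information retrieval over graphs,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 18, pp. 261--273, 2023.
\bibitem{Kong} X. Kong, S. Meel, T. J. Maranzatto, I. Tamo, and S. Ulukus, ``New capacity bounds for PIR on graph and multigraph-based replicated storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 1, pp. 691--709, 2026.
\bibitem{Ge} G. Ge, H. Wang, Z. Xu, and Y. Zhang, ``Private information retrieval over graphs,'' arXiv:2509.26512, 2025.
\bibitem{local} S. Meel, M. Nomeir, and S. Ulukus, ``Local private information retrieval: A new privacy perspective for graph-based replicated systems,'' arXiv:2605.10872, 2026.
\bibitem{localfull} S. Meel, M. Nomeir, and S. Ulukus, ``Local private information retrieval for graph-based replicated systems,'' arXiv:2608.31150, 2026.
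\bibitem{arbitrary} M. Nomeir, S. Meel, and S. Ulukus, ``Private information retrieval with arbitrary privacy requirements: Introduction and capacity results,'' arXiv:2609.15875, 2026.
\bibitem{FR} S. El Rouayheb and K. Ramchandran, ``Fractional repetition codes for repair in distributed storage systems,'' in \emph{Allerton Conference}, 2010.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{ACM STOC}, 2000.
\bibitem{SJLDC} H. Sun and S. A. Jafar, ``On the capacity of locally decodable codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 10, 2020.
\bibitem{RaiDey} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 11, 2019.
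\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, pp. 215--248, 1975.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, pp. 1440--1452, 1998.
\bibitem{GR} E. G\"urp{\i}nar and A. Romashchenko, ``How to use undiscovered information inequalities: Direct applications of the copy lemma,'' arXiv:1901.07476, 2019.
\bibitem{Wilson} R. M. Wilson, ``Decompositions of complete graphs into subgraphs isomorphic to a given graph,'' in \emph{Proc. Fifth British Combinatorial Conference}, Congressus Numerantium XV, pp. 647--659, 1976.
\bibitem{PS} N. Pippenger and J. Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol. 51, no. 1, pp. 24--42, 1989.
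\bibitem{GW} B. Ganter and H. Werner, ``Equational classes of Steiner systems,'' \emph{Algebra Universalis}, vol. 5, 1975.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:filtration}}\label{app:filtration}
For a subspace $F\subseteq\mathcal A$, let $\phi(F)=\sum_f\dim(R_f\cap F)$. Start with $F_0=0$. While $F_{j-1}\neq\mathcal A$, choose $F_j\supsetneq F_{j-1}$ to maximize
\begin{align}
\lambda_j=\frac{\phi(F_j)-\phi(F_{j-1})}{\dim F_j-\dim F_{j-1}}.
\end{align}
Each $\lambda_j$ is positive, because the $R_f$ span $\mathcal A$. Also $\lambda_{j+1}\leq\lambda_j$, since otherwise $F_{j+1}$ would have been a better choice than $F_j$. Let $F(\mu)$ be the largest $F_j$ with $\lambda_j\geq\mu$, or $0$ if there is none.

We have $\sum_f\dim(R_f|F(\mu))=\sum_{j:\lambda_j<\mu}(\phi(F_j)-\phi(F_{j-1}))$. Integrating against $\mu^{-2}$ gives $\sum_j(\phi(F_j)-\phi(F_{j-1}))/\lambda_j=\dim\mathcal A$, which is \eqref{eq:load}.

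For \eqref{eq:slope}, let $F_j'=F_j\cap\pi^{-1}(\pi F_{j-1})$, which lies between $F_{j-1}$ and $F_j$. The choice of $F_j$ gives $\phi(F_j')-\phi(F_{j-1})\leq\lambda_j(\dim F_j'-\dim F_{j-1})$. Hence,
\begin{align}\label{eq:piece}
\phi(F_j)-\phi(F_j')\geq\lambda_j(\dim F_j-\dim F_j')=\lambda_j(\dim\pi F_j-\dim\pi F_{j-1}).
\end{align}
The contribution of $f$ to the left side is
\begin{align}
\dim\big(\pi(R_f\cap F_j)\,\big|\,\pi F_{j-1}\big)\leq\dim\pi(R_f\cap F_j)-\dim\pi(R_f\cap F_{j-1}).
\end{align}
Sum \eqref{eq:piece} over all $j$ with $\lambda_j\geq\mu_0$. By telescoping, the left sides add up to at most the left side of \eqref{eq:slope}. Writing $\lambda_j=\mu_0+\int_{\mu_0}^{\lambda_j}d\mu$ shows that the right sides add up to the right side of \eqref{eq:slope}.

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
Write $X=(X_1,\ldots,X_n)$ and $A=\varphi(X)$. We define channels $P_k^j$ by induction on $j$. On input $x$, the channel $P_k^j$ draws a fresh copy $\tilde X$ of $X$ and replaces its $k$th entry by $x$. For every $\ell>k$ and $1\leq i<j$, it passes $\tilde X_\ell$ through an independent use of $P_\ell^i$. It outputs all these results, together with $\varphi(\tilde X)$ and $\tilde X_{<k}$.

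Let $O_k^j$ be the output of $P_k^j$ on input $X_k$, with independent channel randomness for all $k$ and $j$. Put
\begin{align}
\beta_k^j=I(X_k;O_k^j),\qquad Z_k^j=(O_k^1,\ldots,O_k^j),
\end{align}
where $Z_k^0$ is constant. For a fixed $j$, abbreviate $Z_k=Z_k^{j-1}$ and $Z=(Z_1,\ldots,Z_n)$. The pairs $(X_k,Z_k)$ are independent across $k$. By the definition of $P_k^j$,
\begin{align}\label{eq:copy}
(X_k,Z_k,O_k^j)\quad\text{has the same distribution as}\quad\big(X_k,Z_k,(A,X_{<k},Z_{>k})\big).
\end{align}
Using this independence, we get, for every function $T$ of $X_k$,
\begin{align}\label{eq:increment}
I(T;O_k^j\mid Z_k)=I(T;A,X_{<k},Z\mid Z_k)=I(T;A\mid X_{<k},Z).
\end{align}

\emph{Proof of (a).} Take $T=X_k$ in \eqref{eq:increment}, and sum over $k$. The chain rule gives
\begin{align}
\sum_kI(X_k;O_k^j\mid Z_k^{j-1})=I(X;A\mid Z)\leq H(A).
\end{align}
Adding these bounds for the first $j$ rounds gives $\sum_k\beta_k^j\leq\sum_kI(X_k;Z_k^j)\leq jH(A)$.

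\emph{Proof of (b).} By \eqref{eq:copy}, $\beta_k^j=I(X_k;A,X_{<k},Z_{>k})$. Therefore,
\begin{align}
I(X_k;A,X_{<k},B_{>k})-\beta_k^j&\leq I(X_k;B_{>k}\mid A,X_{<k},Z_{>k})\\
&\leq I(A,X_{\leq k};B_{>k}\mid Z_{>k})\\
&\leq\sum_{\ell>k}I(B_\ell;A,X_{<\ell},Z\mid Z_\ell)\label{eq:chain}\\
&=\sum_{\ell>k}I(B_\ell;O_\ell^j\mid Z_\ell^{j-1}),\label{eq:tele}
\end{align}
where \eqref{eq:chain} follows from the chain rule, since $B_{k+1},\ldots,B_{\ell-1}$ are functions of $X_{<\ell}$, and \eqref{eq:tele} follows from \eqref{eq:increment}. Summed over $j\in[J]$, the last line becomes $\sum_{\ell>k}I(B_\ell;Z_\ell^J)\leq\sum_{\ell>k}H(B_\ell)$.

\emph{Proof of (c).} The output of a channel with a constant input is independent of everything outside that channel use. By induction on $j$, inserting a constant input only appends independent noise to the outputs of the other channels. This leaves the mutual informations unchanged.

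\emph{Proof of (d).} Unroll the definition of $O_k^j$ in the joint system. It uses one copy of $X$ at the top level, and one independent copy for each nested channel use. Every nested channel has an index $\ell>k$, so it outputs the $k$th entry of its copy unchanged. Let $\Xi$ be the list of these entries. It is independent of $X_k$.

The output $O_k^j$ is equivalent to the tuple $(O_{v,k}^j)_v$, where $O_{v,k}^j$ is the output for system $v$ computed from the same copies. Each $O_{v,k}^j$ contains $\Xi$, and is a function of $X_k$, $\Xi$, and the $v$-components of the other entries of the copies. These outputs are thus independent given $(X_k,\Xi)$, and
\begin{align}
\beta_k^j=I\big(X_k;(O_{v,k}^j)_v\mid\Xi\big)\leq\sum_vI(X_k;O_{v,k}^j\mid\Xi)=\sum_v\beta_{v,k}^j,
\end{align}
completing the proof.
\end{document}
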